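# Two-Time Kernel Propagation: A Sharp Closure for Epistemic Uncertainty in Flow Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

To assess an action of a flow matching policy, one pushes a weight posterior through the ODE solver. BayesDiff loses the resulting variance as the number of solver steps $T$ grows. Coherent Moment Propagation (CoMP) repairs this for the linearized sampler by carrying the state-weight cross-covariance. We determine what has to be carried for the nonlinear sampler. We: i) prove that a second collapse survives the repair, since even exact Gaussian moment matching retains only $O(1/T)$ of variance that is nonlinear in the weights; ii) prove that one $T\times T$ kernel determines the law of the whole trajectory up to Wasserstein error $O(\sqrt{\min(T,D^{1/4})/D})$ in dimension $D$, hence $O(D^{-3/8})$ on every grid; and iii) show that this rate is optimal, jointly in $T$ and $D$, among all Gaussian forcings. The network can be any Lipschitz map, and the posterior need not be small. We also treat Kronecker-factored posteriors over all layers. The proof interpolates along a divergence-free rotation of Gaussian space, which avoids the condition numbers of earlier state evolution bounds.

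## 1 Introduction

A flow policy produces an action by calling one network many times. If the weights are uncertain, every call shares the same error, and the input to each call already depends on that error. BayesDiff (Kou et al., 2024) neglects this dependence. Saavedra-Ruiz et al. (2026) prove that its reported variance therefore decays as $1/T$. Their method, CoMP, propagates the joint first and second moments of state and weights.

Their first evaluation question is whether the propagated covariance agrees with the true one. They answer it by experiment, while their theorem gives an upper bound for a linearized model. Once the uncertainty in the state is large enough to move the network's features, the action becomes nonlinear in the weights. It is then unclear whether any second-order description suffices.

We show that the moments of state and weights at one time do not suffice. The second moments of the *features at two times* do, with an error that decreases with dimension. The resulting recursion is familiar from the mean-field theory of random networks (Sompolinsky et al., 1988). The difficulty is to justify it for a trained network, which couples its coordinates arbitrarily, on an arbitrarily fine grid. The closest bound for such networks (Reeves, 2025) depends on $T$ and on the condition number of the kernel, both of which diverge under refinement. To our knowledge, ours is the first rate for general Lipschitz networks that is uniform in $T$.

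This paper contributes:

1. A second variance collapse, and an example showing that the moments CoMP carries cannot determine the final variance (Theorem 1, Proposition 1).
2. A closure with error $O(D^{-3/8})$ on every grid, and a matching lower bound. This is the main result (Theorems 2 and 4).
3. An extension beyond the last layer (Theorem 3), and an exponential gap in cost between random and deterministic propagation (Proposition 2).

## 2 Preliminaries

**The posterior sampler.** Fix a seed $x_0\in\mathbb R^D$ and let $\Delta t=1/T$ and $t_i=i\Delta t$. Consider a linear last layer with input $\psi(x,t)\in\mathbb R^N$. Under the squared flow matching loss and an isotropic prior, its Laplace posterior has independent rows with a common covariance $\Sigma$. Put $\phi_i=\sqrt D\,\Sigma^{1/2}\psi(\cdot,t_i)$ and let $u_i$ be the MAP velocity at time $t_i$. A posterior trajectory is

$$x_{i+1}=x_i+\Delta t\,\big[u_i(x_i)+W\phi_i(x_i)\big],\tag{1}$$

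where $W\in\mathbb R^{D\times N}$ has independent $\mathcal N(0,1/D)$ entries. We call such a matrix *normalized Gaussian*. The quantity $\|\phi_i(x)\|^2$ is the summed predictive variance at $x$. The MAP trajectory $\bar x$ corresponds to $W=0$.

**Moment propagation.** CoMP carries the mean $m_i$, the covariance $P_i$ and the state-weight cross-covariance $C_i$. It updates them by linearization (CoMP-EKF) or by sigma points (CoMP-UKF). The idealized version of this approach is *exact moment matching*. Starting from $\hat x_0=x_0$, apply (1) to the Gaussian pair $(\hat x_i,W)$, and let $(\hat x_{i+1},W)$ be Gaussian with the mean and covariance of the result.

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|Z\|_q$ for the $L^q$ norm of the Euclidean or Frobenius norm of $Z$. The total variance is $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|_F^2$. For a matrix $a$, let $|a|=(a^{\mathsf T}a)^{1/2}$. The quadratic Wasserstein distance $\mathcal W_2$ between laws uses the Frobenius norm for matrices. For trajectories it uses

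$$\|x\|_{\rm path}^2=\|x_T\|^2+\Delta t\sum_{i<T}\|x_i\|^2 .$$

It therefore controls the law of the action $x_T$, including its mean and $(\operatorname{Var}x_T)^{1/2}$. Unless stated otherwise, $\lesssim$ hides a factor depending only on the constant $L$ below.

## 3 Two-Time Kernel Propagation

We first locate the variance that moment matching loses, and then give a recursion that keeps it. We use two assumptions.

- **(A1)** *Lipschitz posterior draws.* $\mathbb E\operatorname{Lip}(u_i+W\phi_i)\le L$ for all $i$.
- **(A2)** *Bounded predictive variance on the MAP path.* $\|\phi_i(\bar x_i)\|\le\sigma$ for all $i$, where $\sigma>0$.

Compared with Saavedra-Ruiz et al., we impose the first condition on posterior draws and the second only along one path. For example, (A1) holds if $\operatorname{Lip}u_i+(1+\sqrt{N/D})\operatorname{Lip}\phi_i\le L$. The posterior may change the velocity Jacobian by an amount of order one. The scale of the spread is $\sigma$, in the sense that $\operatorname{Var}x_T\lesssim\sigma^2$.

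**The nonlinear variance still collapses.** Let $\operatorname{Res}(z)=\min_A\mathbb E\|z-A(W)\|^2$, with the minimum over affine maps. This is the part of the variance that the cross-covariance does not explain.

**Theorem 1 (Second variance collapse).** *Under (A1) and (A2), exact moment matching satisfies $\operatorname{Res}(\hat x_T)\lesssim\sigma^2/T$.*

*Proof sketch.* The product of weight deviation and feature deviation persists from step to step. Moment matching replaces its non-affine part by independent noise, so $T$ contributions of size $\Delta t$ are again added in squares. Appendix A.2 gives the details.

**The kernel recursion.** Replace the weights by a centered Gaussian forcing $(g_i)$. Starting from $y_0=x_0$, set

$$y_{i+1}=y_i+\Delta t\,[u_i(y_i)+g_i],\qquad \mathbb E\,g_ig_j^{\mathsf T}=\frac{K_{ij}}{D}I,\qquad K_{ij}=\mathbb E\langle\phi_i(y_i),\phi_j(y_j)\rangle.\tag{2}$$

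Row $i$ of $K$, up to the diagonal, depends only on the law of $g_0,\dots,g_{i-1}$. Thus (2) is a forward recursion. The states $y_i$ need not be Gaussian.

For comparison, suppose that the $u_i$ are affine, and let $\Phi_i$ be the MAP transition matrix from step $i+1$ to step $T$. Then $\operatorname{Cov}y_T=\Delta t^2D^{-1}\sum_{ij}K_{ij}\Phi_i\Phi_j^{\mathsf T}$. CoMP-EKF computes this expression with $K_{ij}$ replaced by $\langle\phi_i(\bar x_i),\phi_j(\bar x_j)\rangle$.

**Theorem 2 (Closure uniform in the number of steps).** *Assume (A1) and (A2), and let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\Delta t\,K$. For all $D,N,T$,*

$$\mathcal W_2^2(x,y)\;\lesssim\;\min_{k\in\mathbb N,\,k\ge1}\Big\{\frac{\sigma^2k}{D}+\frac1{k^3}\sum_{j>k}\kappa_j\Big\}\;\lesssim\;\sigma^2\,\frac{\min(T,D^{1/4})}{D}.\tag{3}$$

The error is $O(\sigma D^{-3/8})$ on every grid and $O(\sigma D^{-1/2})$ for fixed $T$. If $\kappa_j/\sigma^2$ decays exponentially, it is $O(\sigma\sqrt{\log D/D})$. No regularity in time is required.

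*Proof sketch.* We rotate continuously from the forcing in (2) to the forcing in (1). At the same time we move the underlying Gaussian variables along a vector field that preserves their law. The field is built from the polar factor of the matrix $a$ of integrated features, and it cancels nearly all the motion of the trajectory. What remains is the fluctuation of $|a|$. The map $a\mapsto|a|$ is Lipschitz even near singular matrices, so no condition number appears. Integration in time makes the fluctuation small uniformly in $T$. The proof is in Appendices A.3 and A.4.

**Posteriors over all layers.** Suppose that one network call computes $B$ pre-activation perturbations

$$z^b=W\phi^b(x,z^1,\dots,z^{b-1},t),\qquad b=1,\dots,B,$$

and returns the velocity $u(x,z,t)$. Here $D$ is the layer width, and the state dimension is arbitrary. This describes Kronecker-factored posteriors without linearization: the input factor is absorbed in $\phi^b$, and the output factor in the later maps. Independent layers use disjoint columns of $W$, while shared layers reuse columns. The closure $y$ replaces the $z_i^b$ by Gaussian vectors as in (2), with the kernel indexed by pairs $(i,b)$.

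**Theorem 3 (All layers).** *Let $N\le LD$, and let $u$ and all $\phi^b$ be $L$-Lipschitz in $(x,z)$. Suppose that each $\phi^b$ is $\sigma$-Lipschitz in $t$, that $\|\phi^b\|\le\sigma$, and that $\|u(x,0,t)\|\le\sigma$. Then*

$$\mathcal W_2(x,y)\le c(L,B)\,\sigma\,\frac{\min(T,D^{1/4})}{\sqrt D}.$$

The proof is in Appendix A.5.

## 4 Evaluation

Our evaluation is analytical and addresses three questions.

- **Q1:** How much variance can the second collapse hide? (§4.1)
- **Q2:** Can the exponent $3/8$ be improved? (§4.2)
- **Q3:** How many network evaluations does the true variance require? (§4.3)

### 4.1 Size of the missing variance

Take $u_i=0$, $x_0=0$, $T=3q$ and $W=(w,W')$, where $w$ is a column and $W'$ is square. For $\ell>0$, let the features on the three thirds of the grid be

$$(\sigma,0),\qquad(0,\pm\ell x),\qquad(0,\ell x).$$

Both signs satisfy (A1) and (A2) with $L=2\ell$. Put $\Gamma=\sum_{k\ge0}(2\ell/3)^{2k}/k!^2$, which grows exponentially in $\ell$.

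**Proposition 1 (The cross-covariance is insufficient).** *The two models have the same exact moments $(m_i,P_i,C_i)$ for $i\le2q$, and the same field from then on. In every dimension, the terminal variances in units of $\sigma^2/9$ have the following limits as $T\to\infty$.*

| | Sign $-$ | Sign $+$ |
|---|---|---|
| Posterior sampler | $1$ | at least $\Gamma$ |
| CoMP-EKF, and CoMP-UKF with vanishing regularization | $1$ | $1$ |
| Exact moment matching | $1$ | $1$ |
| Kernel recursion | $1$ | $\Gamma$ |

Thus no rule can recover the final variance from the exact triple and the remaining field, even within a universal factor. See Appendix A.6.

### 4.2 Optimality of the rate

**Theorem 4 (Matching lower bound).** *There is a universal $c>0$ with the following property. For all $T\ge4$ and $D\ge16$, some model with $u_i=0$ satisfies (A1) and (A2) with $L=2$, and every Gaussian trajectory $z$ has*

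$$\mathcal W_2^2(x,z)\ge c\,\sigma^2\,\frac{\min(T,D^{1/4})}{D}.$$

When $u_i=0$, every Gaussian forcing produces a Gaussian trajectory. Hence no choice of mean or covariance improves the worst case of (3).

The construction displays $k$ weight columns in short excursions, each of path norm about $k^{-3/2}$. It then outputs a random combination of these columns, of size $\sqrt{k/D}$. A Gaussian law cannot reproduce this random linear dependence. The two sizes meet at $k=D^{1/4}$. See Appendix A.7.

### 4.3 Number of network evaluations

**Proposition 2 (Random and deterministic propagation).** *Consider the models satisfying (A1) and (A2).*

*(a) For two independent posterior draws run from the same seed, $\|x_T-x_T'\|/\sqrt2$ estimates $(\operatorname{Var}x_T)^{1/2}$ with root mean square error $\lesssim\sigma/\sqrt D$.*

*(b) Let $L\ge16$, $D\ge9$ and $T$ be even. Suppose a deterministic algorithm evaluates the $u_i$, the $\phi_i$ and their derivatives at no more than $2^{D-9}$ adaptively chosen states. Then on some model its estimate of $(\operatorname{Var}x_T)^{1/2}$ is wrong by at least $\sigma/16$.*

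Two random evaluations per step thus reach an accuracy that no deterministic sigma-point rule of polynomial size can guarantee in high dimension. See Appendix A.8.

## 5 Related Work

Moment matching for uncertain dynamics goes back at least to Girard et al. (2003). Hewing et al. (2020) and Ridderbusch et al. (2023) identified the error of treating a Gaussian process model as independent of its trajectory, and proposed linearized corrections. The latter also exhibit a variance that shrinks with the step size. Saavedra-Ruiz et al. (2026) prove this collapse for flow and diffusion samplers. Theorem 1 applies their mechanism to the residual variance.

Recursion (2) is an instance of dynamical mean-field theory (Sompolinsky et al., 1988), and we do not claim it as new. Rigorous limits include Ben Arous and Guionnet (1995), Yang (2019) and Celentano et al. (2021). Arnese and Hu (2026) obtain rates for asymmetric Langevin spin dynamics. These works concern nonlinearities that act coordinatewise.

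Berthier et al. (2020) allow non-separable maps for a fixed number of iterations, without a rate. Reeves (2025) gives a coupling whose error, in our normalization, is of order $D^{-1/2}$. Its constant is exponential in $T$ and polynomial in the condition number of the kernel. That result also covers symmetric matrices, which we do not treat. Theorem 4 shows that the order $D^{-1/2}$ cannot hold uniformly in $T$, even for Euler steps of a Lipschitz field.

Our proof borrows several ideas. Gaussian conditioning is from Bolthausen (2014). Bounding $\mathcal W_2$ by integration by parts along an interpolation is in the spirit of Ledoux et al. (2015). Divergence-free rotations of Gaussian space appear in Üstünel and Zakai (1995) and Cruzeiro and Malliavin (1996). The Lipschitz bound for $|a|$ is due to Araki and Yamagami (1981). Proposition 2(b) adapts the classical fooling-function argument, as used by Hinrichs et al. (2014).

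## 6 Limitations

The constants grow rapidly with $L$, so the bounds describe scaling and are not numerical certificates for existing policies. Errors are measured against $\sigma$, which may exceed the actual spread. The averaging dimension is the number of independent weight rows, so a small output layer shared across many action tokens gains little. The expectations in (2) must in general be sampled.

Theorem 4 concerns trajectories, and the terminal action alone may converge faster. We do not know whether Theorem 3 is sharp. Finally, we study the propagation of a given posterior, and make no claim that this posterior is calibrated to expert data.

## 7 Conclusion

Gaussian moment matching retains only variance that is affine in the weights. In high dimension, the feature kernel at two times captures the remaining variance and the full trajectory law. Its worst-case error is of order $\sigma\sqrt{\min(T,D^{1/4})/D}$, and no Gaussian forcing does better.

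## A Appendix

### A.1 Basic estimates

We use the following standard facts for an $r\times k$ matrix $Z$ with independent $\mathcal N(0,1/D)$ entries. For the last two, see Davidson and Szarek (2001).

- *Poincaré inequality:* $\operatorname{Var}f(Z)\le D^{-1}\mathbb E\|df\|_{\rm HS}^2$.
- *Concentration:* a 1-Lipschitz real function of $Z$ exceeds its mean by $t$ with probability at most $e^{-Dt^2/2}$.
- *Singular values:* $\mathbb E\|Z\|\le(\sqrt r+\sqrt k)/\sqrt D$, and $\mathbb Es_{\min}(Z)\ge(\sqrt r-\sqrt k)/\sqrt D$ when $r\ge k$.

We also use a discrete Grönwall inequality. Suppose that nonnegative numbers satisfy $d_i\le r_i+\Delta t\sum_{k<i}\lambda_kd_k$, and put $\lambda^2=\Delta t\sum_{k<T}\lambda_k^2$. Then

$$\Delta t\sum_{k<T}\lambda_kd_k\le\lambda e^{\lambda}\Big(\Delta t\sum_{k<T}r_k^2\Big)^{1/2}.\tag{4}$$

Indeed, the partial sums on the left obey $s_{i+1}\le(1+\Delta t\lambda_i)s_i+\Delta t\lambda_ir_i$, and Cauchy–Schwarz finishes the bound.

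**The closure as an isometry.** Let $\Omega$ be generated by independent vectors $\xi_k\sim\mathcal N(0,I_D/D)$, $k\ge1$. Let $(h_k)$ be an orthonormal basis of $L^2(\Omega;\mathbb R^N)$, and define

$$\mathbb Wh=\sum_k\mathbb E\langle h,h_k\rangle\,\xi_k.$$

This is a linear isometry into $L^2(\Omega;\mathbb R^D)$. Its images are jointly centered Gaussian, with $\mathbb E[\mathbb Wh\,(\mathbb Wh')^{\mathsf T}]=\mathbb E\langle h,h'\rangle I/D$. Thus (2) is realized by writing $\mathbb W$ for $W$ in (1).

**Lemma 1.** *Assume (A1) and (A2). Let $\lambda_i=L+\operatorname{Lip}(W\phi_i)$, define $\lambda$ as above, and put $\rho=1+2\lambda e^\lambda$ and $\rho_0=1+6Le^{3L}$. Then $\operatorname{Lip}u_i\le L$ and $\operatorname{Lip}\phi_i\le2L$. For each fixed $q<\infty$,*

$$\|\lambda_i\|_q\lesssim1,\qquad\|(\rho-\rho_0)_+\|_q\lesssim D^{-1/2},$$

$$\|\phi_i(x_i)\|_q+\|W\phi_i(x_i)\|_q+\|\phi_i(y_i)\|_2\lesssim\sigma .$$

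*Proof.* Jensen's inequality gives $\operatorname{Lip}u_i\le L$. The symmetry $W\mapsto-W$ gives $\mathbb E\operatorname{Lip}(W\phi_i)\le L$. Since $\mathbb E\|Wv\|\ge\sqrt{2/\pi}\,\|v\|$, we get $\operatorname{Lip}\phi_i\le2L$.

It follows that $\lambda_i$ and $\lambda$ are $2L$-Lipschitz functions of $W$. Poincaré gives $\mathbb E\lambda_i^2\le8L^2$, so $\mathbb E\lambda\le3L$. The first two bounds now follow from concentration and from $(\rho-\rho_0)_+\le2(1+\lambda)e^\lambda(\lambda-3L)_+$.

By (4), $\|x_i-\bar x_i\|\le\rho\,\Delta t\sum_k\|W\phi_k(\bar x_k)\|$. Every fixed $L^q$ norm of the right side is $\lesssim\sigma$. The Lipschitz bounds and Hölder's inequality then control $\phi_i(x_i)$ and $W\phi_i(x_i)$. For $y$, apply (4) to $d_i=\|y_i-\bar x_i\|_2$ with constant coefficients $3L$. ∎

In the upper bounds we may assume that all maps are smooth, with bounded derivatives of every positive order. Spatial mollification preserves the Lipschitz bounds for each $W$ and changes $\sigma$ arbitrarily little. For fixed $T$, both recursions converge in $L^2$ as the mollification is removed.

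### A.2 Second variance collapse

*Proof of Theorem 1.* Write $v_i=u_i+W\phi_i$ and $x'=\hat x_i+\Delta t\,v_i(\hat x_i)$, and let $d_i=\|\hat x_i-\bar x_i\|_2$. A Gaussian vector has $L^4$ norm at most $3^{1/4}$ times its $L^2$ norm. Lemma 1 therefore gives

$$\|v_i(\hat x_i)-u_i(\bar x_i)\|_2\lesssim d_i+\sigma.$$

Moment matching preserves the $L^2$ distance to $\bar x_{i+1}$, so $d_{i+1}-d_i\lesssim\Delta t(d_i+\sigma)$. Hence $d_i\lesssim\sigma$.

By joint Gaussianity, $A_i(W)=\mathbb E[\hat x_i\mid W]$ is affine, and $\operatorname{Var}(\hat x_i\mid W)$ equals the constant $r_i=\operatorname{Res}(\hat x_i)$. The residual depends only on the first two joint moments, so $r_{i+1}=\operatorname{Res}(x')$. Testing with the affine map $A_i+\Delta t\,u_i(\bar x_i)$ gives

$$r_{i+1}\le\mathbb E\operatorname{Var}(x'\mid W)+\Delta t^2\,\big\|\mathbb E[v_i(\hat x_i)-u_i(\bar x_i)\mid W]\big\|_2^2 .$$

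The first term is at most $\mathbb E(1+\Delta t\lambda_i)^2\,r_i$, and the second is $\lesssim\Delta t^2\sigma^2$. Iterating from $r_0=0$ gives $r_T\lesssim\sigma^2/T$. ∎

### A.3 Coupling by polar interpolation

This appendix compares adaptive products with a Gaussian matrix to their kernel closure. Lemma 2 collects two properties of the matrix absolute value, and Proposition 3 gives the comparison.

**Lemma 2.** *The map $a\mapsto|a|$ is $\sqrt2$-Lipschitz in Frobenius norm. If $A$ is a random positive semidefinite matrix and $S=(\mathbb EA^2)^{1/2}$, then $\|A-S\|_2^2\le2\operatorname{Var}A$.*

*Proof.* The first statement is the inequality of Araki and Yamagami (1981). For the second, $(\mathbb EA)^2\preceq S^2$, so $\mathbb EA\preceq S$ by operator monotonicity of the square root. Hence

$$\|A-S\|_2^2=2\operatorname{tr}S^2-2\operatorname{tr}(S\,\mathbb EA)\le2\operatorname{tr}S^2-2\operatorname{tr}\big[(\mathbb EA)^2\big]=2\operatorname{Var}A.\qquad∎$$

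Call $a:\mathbb R^{D\times n}\to\mathbb R^{N\times n}$ *causal* if its $j$th column depends only on the input columns before $j$. The equations $F=Wa(F)$ and $G=\mathbb Wa(G)$ then have unique solutions, obtained column by column. Put $S=(\mathbb E\,a(G)^{\mathsf T}a(G))^{1/2}$. The matrix $G$ has the law of $\Xi S$, where $\Xi\in\mathbb R^{D\times n}$ is normalized Gaussian.

**Proposition 3.** *Let $a$ be causal, $\ell$-Lipschitz and smooth, with bounded derivatives of every positive order. Suppose that $n\le\sqrt D$, $\|a(0)\|_F\le\sigma$ and $\|S\|_F\le\sigma$. Suppose also that, for all $s\in[0,1]$, the solution of $F=H+sWa(F)$ is a $\rho(W)$-Lipschitz function of $H$, where $\|(\rho-\rho_0)_+\|_8\le\rho_0/\sqrt D$. Then*

$$\mathcal W_2(F,G)\le c(\ell,\rho_0)\Big[\big(\operatorname{Var}|a(G)|\big)^{1/2}+\frac\sigma{\sqrt D}\Big].$$

*Proof.* Constants in this proof depend on $\ell$ and $\rho_0$.

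*Reduction to full rank.* Append the rows $\varepsilon I_n$ to $a$, and $n$ independent columns to $W$. This adds a term independent of $F$ to $Wa(F)$, so $\ell$ and $\rho$ are unchanged. Both solutions converge in $L^2$ as $\varepsilon\to0$, and our bounds will not depend on $\varepsilon$. We may thus assume that $|a|\succeq\varepsilon I$.

The polar factor $U=a|a|^{-1}$ is then smooth and satisfies $U^{\mathsf T}U=I$. All derivatives below grow at most polynomially in the Gaussian variables, which justifies differentiation under the expectation and integration by parts.

*Interpolation.* Take $\Xi$ independent of $W$. For $\alpha\in[0,\pi/2]$, write $c=\cos\alpha$ and $s=\sin\alpha$, and solve

$$F_\alpha=c\,\Xi S+s\,Wa(F_\alpha).$$

The endpoints have the laws of $G$ and $F$. From now on, $a$ and $U$ are evaluated at $F_\alpha$.

The input $H=-sWa(0)$ has solution zero, so $\|F_\alpha\|_F\le\rho\,\|c\,\Xi S+sWa(0)\|_F$. Consequently

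$$\big\||a|-S\big\|_4\lesssim\sigma.\tag{5}$$

The response operator $R=(I-sW\,da)^{-1}$ on $\mathbb R^{D\times n}$ has norm at most $\rho$. A variation of $(\alpha,\Xi,W)$ changes the solution by

$$\dot F=R\big[\dot\alpha(-s\,\Xi S+c\,Wa)+c\,\dot\Xi S+s\,\dot Wa\big].\tag{6}$$

*A divergence-free field.* Regard $U$ as a function of $(\Xi,W)$, and define

$$Y^W_{dj}=\sum_k\frac{\partial U_{kj}}{\partial W_{dk}},\qquad Y^\Xi_{dk}=\sum_j\frac{\partial U_{kj}}{\partial\Xi_{dj}},$$

$$\dot\Xi=-WU+\frac{Y^W}{D},\qquad\dot W=\Xi U^{\mathsf T}-\frac{Y^\Xi}{D}.$$

For a smooth $\Theta(\Xi,W)$ with polynomially bounded derivatives, Gaussian integration by parts gives

$$\mathbb E\langle\nabla_W\Theta,\dot W\rangle=\frac1D\sum_{d,j,k}\mathbb E\Big[U_{kj}\frac{\partial^2\Theta}{\partial\Xi_{dj}\,\partial W_{dk}}\Big]=-\mathbb E\langle\nabla_\Xi\Theta,\dot\Xi\rangle .$$

Motion along $(\dot\Xi,\dot W)$ therefore has zero expected effect on $\Theta$. Take $\Theta=f(F_\alpha)$ with $f\in C_c^\infty$, and add this zero to $\frac{d}{d\alpha}\mathbb Ef(F_\alpha)$. Using (6), $a=U|a|$ and $U^{\mathsf T}a=|a|$, we obtain

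$$\frac d{d\alpha}\mathbb Ef(F_\alpha)=\mathbb E\langle\nabla f(F_\alpha),Re\rangle,\qquad e=(s\,\Xi+c\,WU)(|a|-S)+\frac{c\,Y^WS-s\,Y^\Xi a}{D}.\tag{7}$$

*The divergence terms.* The derivative of $U$ can be of order $1/\varepsilon$. However, it enters (7) only through the linear map $\mathcal B[H]=a^{\mathsf T}dU[RH]$, where $dU$ is the derivative in $F$. Differentiating $a^{\mathsf T}U=|a|$ gives

$$a^{\mathsf T}dU=d|a|-(da)^{\mathsf T}U.$$

Lemma 2 then implies $\|\mathcal B[H]\|_F\le3\ell\rho\|H\|_F$.

Let $e_j$ denote the coordinate vectors and let $h\in\mathbb R^D$. Apply (6) to the variations $\dot W=he_k^{\mathsf T}$ and $\dot\Xi=he_j^{\mathsf T}$, and sum over $k$ and $j$ respectively. This yields

$$h^{\mathsf T}Y^W=s\sum_{t=1}^ne_t^{\mathsf T}\,\mathcal B[he_t^{\mathsf T}],\qquad(Y^\Xi a)^{\mathsf T}h=c\sum_{j=1}^n\mathcal B[he_j^{\mathsf T}S]\,e_j .$$

Thus $\|Y^W\|\le3n\ell\rho$ and $\|Y^\Xi a\|\le3\sqrt n\,\ell\rho\sigma$. The matrix $Y^\Xi a$ has $n$ columns, so the last term of $e$ has Frobenius norm at most

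$$6n\ell\rho\sigma/D\le6\ell\rho\sigma/\sqrt D.$$

*The leading term.* Condition on $\Xi$, and let $q_1,\dots,q_n$ be the Gram–Schmidt orthonormalization of the columns of $a$. By causality, $q_j$ is determined by $Wq_1,\dots,Wq_{j-1}$. Given these products, $W$ is still normalized Gaussian on the orthogonal complement of $q_1,\dots,q_{j-1}$. By induction, $(Wq_1,\dots,Wq_n)$ is a normalized Gaussian matrix.

The columns of $U$ are another orthonormal basis of the same span. Hence $\|WU\|$ has the law of $\|\Xi\|$, whose mean is at most 2. By concentration and the hypothesis on $\rho$,

$$\rho\,(\|\Xi\|+\|WU\|)\le4\rho_0+\zeta,\qquad\|\zeta\|_4\lesssim D^{-1/2}.$$

Together with (5) and the bound on the divergence terms, this gives

$$\|Re\|_2\lesssim\big\||a(F_\alpha)|-S\big\|_2+\sigma/\sqrt D.\tag{8}$$

*Integration.* By (7), the laws of $F_\alpha$ solve the continuity equation with velocity $\mathbb E[Re\mid F_\alpha]$. For a weakly continuous solution of this equation, the Wasserstein distance between two times is at most the integral of the $L^2$ norm of the velocity (Ambrosio et al., 2008, Theorem 8.3.1).

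Put $w(\alpha)=\mathcal W_2(F_\alpha,G)$. An optimal coupling and Lemma 2 give

$$\big\||a(F_\alpha)|-S\big\|_2\le\big(2\operatorname{Var}|a(G)|\big)^{1/2}+\sqrt2\,\ell\,w(\alpha).$$

With (8), this shows

$$w(\alpha)\lesssim\big(\operatorname{Var}|a(G)|\big)^{1/2}+\frac{\sigma}{\sqrt D}+\int_0^\alpha w(\beta)\,d\beta.$$

Grönwall's inequality completes the proof. ∎

### A.4 Closure uniform in the number of steps

We group the steps into blocks so that Proposition 3 applies. Lemma 3 controls the effect of the grouping, and Lemma 4 bounds the fluctuation of $|a|$.

Let $n=\min(T,\lfloor\sqrt D\rfloor)$, $i_j=\lfloor jT/n\rfloor$ and $j(i)=\max\{j\le n:i_j\le i\}$. Each block has between $1$ and $2T/n$ steps. Set $\omega_j=n^{-1/2}$ for $j<n$, and $\omega_n=1$. For a matrix $F$ with columns $F_1,\dots,F_n$, and with $F_0=0$, define the path

$$X_i(F)=x_0+\Delta t\sum_{k<i}u_k(X_k(F))+F_{j(i)}/\omega_{j(i)} .$$

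Let $\Psi(F)\in\mathbb R^{N\times T}$ have columns $\sqrt{\Delta t}\,\phi_i(X_i(F))$ for $0\le i<T$, and put

$$a(F)=\Psi(F)V,\qquad V_{ij}=\sqrt{\Delta t}\,\omega_j\mathbf 1\{i<i_j\}.$$

The map $a$ is causal. The matrix $V$ has full column rank and $\|V\|_F^2\le2$. Its singular values satisfy

$$v_j\lesssim1/j.\tag{9}$$

Indeed, apart from its last column, $V$ equals $n^{-1}EQ$. Here $E_{ik}=\sqrt{n\Delta t}\,\mathbf 1\{i_{k-1}\le i<i_k\}$ has norm at most $\sqrt2$, and $Q$ is the upper triangular matrix of ones. The singular values of $Q$ are $\big[2\sin\frac{(2j-1)\pi}{4n+2}\big]^{-1}\le\frac{3n}{2j}$. A rank-one change shifts their indices by at most one.

**Lemma 3 (Blocking).** *The maps $X$ (into the path norm), $\Psi$ and $a$ have Lipschitz constants $\lesssim1$. The hypotheses of Proposition 3 hold after enlarging $\sigma$ and $\rho_0$ by factors depending on $L$. For the solutions $F$ and $G$, and every $i$,*

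$$\|x_i-X_i(F)\|_2+\|y_i-X_i(G)\|_2\lesssim\sigma/\sqrt D.\tag{10}$$

*Proof.* Consider two solutions of $F=H+sWa(F)$ whose inputs differ by $\Delta H$. The distances $d_i$ between their paths satisfy the premise of (4) with $r_i=\|\Delta H_{j(i)}\|/\omega_{j(i)}$. Since $\Delta t\sum_{i<T}r_i^2\le2\|\Delta H\|_F^2$,

$$\|\Delta F\|_F\le\|\Delta H\|_F+\sqrt2\,\Delta t\sum_k\lambda_kd_k\le(1+2\lambda e^\lambda)\|\Delta H\|_F .$$

Lemma 1 now gives the stability hypothesis. The same calculation with $s=0$ and coefficients $L$ shows that $X$ is Lipschitz. The terminal state is included because $\omega_n=1$. Hence $\Psi$ and $a$ are Lipschitz too.

The path $x$ satisfies the equation of $X(F)$ up to the remainder $\Delta t\sum_{i_{j(i)}\le k<i}W\phi_k(x_k)$. This vanishes when $n=T$. Otherwise its $L^4$ norm is $\lesssim\sigma/n\lesssim\sigma/\sqrt D$ by Lemma 1. Inequality (4) and Hölder's inequality give the first half of (10). The second half follows in the same way, with $L^2$ norms and the isometry $\mathbb W$.

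Finally, $X(0)=\bar x$ gives $\|a(0)\|_F\lesssim\sigma$. Lemma 1 and (10) give $\|S\|_F=\|a(G)\|_2\lesssim\sigma$. ∎

**Lemma 4 (Fluctuation of the integrated features).** *For every integer $k\ge1$,*

$$\operatorname{Var}|a(G)|\lesssim\frac{\sigma^2k}{D}+\frac1{k^3}\sum_{j>k}\kappa_j .$$

*Proof.* For $\eta>0$, let $A=(a^{\mathsf T}a+\eta^2V^{\mathsf T}V)^{1/2}$. Since $A\succeq|a|$,

$$\big\|A-|a|\big\|_F^2\le\operatorname{tr}A^2-\operatorname{tr}|a|^2\le2\eta^2.\tag{11}$$

Let $(\mu_i,f_i)$ be orthonormal eigenpairs of $A$ at a given input. Differentiating $A^2$ gives

$$f_i^{\mathsf T}(dA)f_j=\frac{\langle af_i,(d\Psi)Vf_j\rangle+\langle af_j,(d\Psi)Vf_i\rangle}{\mu_i+\mu_j}.$$

Write $\mathsf d(M,\tau)=\operatorname{tr}[M(M+\tau^2I)^{-1}]$. We sum the squared norms of these linear functionals and use that $\Psi$ is Lipschitz:

$$\begin{aligned}\|dA\|_{\rm HS}^2&\lesssim\sum_{i,j}\frac{\|af_i\|^2\|Vf_j\|^2}{\mu_i^2+\mu_j^2}\\&=\operatorname{tr}\big[(a^{\mathsf T}a\otimes V^{\mathsf T}V)(A^2\otimes I+I\otimes A^2)^{-1}\big]\\&\le\operatorname{tr}\big[(a^{\mathsf T}a\otimes V^{\mathsf T}V)(a^{\mathsf T}a\otimes I+I\otimes\eta^2V^{\mathsf T}V)^{-1}\big]\\&=\sum_jv_j^2\,\mathsf d(a^{\mathsf T}a,\eta v_j).\end{aligned}$$

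The function $\mathsf d(\cdot,\tau)$ is concave, and $G$ has the law of $\Xi S$ with $\|S\|\lesssim\sigma$. The Poincaré and Jensen inequalities, together with (11), yield

$$\operatorname{Var}|a(G)|\lesssim\eta^2+\frac{\sigma^2}D\sum_jv_j^2\,\mathsf d(S^2,\eta v_j).\tag{12}$$

Now put $\varepsilon^2=\sum_{j>k}\kappa_j+\sigma^2/D$, and regard $\Psi(G)$ as an operator from $\mathbb R^T$ to $L^2(\Omega;\mathbb R^N)$. The analogous operator built from $y$ has Gram matrix $\Delta t\,K$. By (10), $\Psi(G)$ is therefore within Hilbert–Schmidt distance $\lesssim\varepsilon$ of an operator of rank at most $k$.

For any integer $J\ge0$, (9) places $V$ within operator norm $\lesssim1/(J+1)$ of a matrix of rank at most $J$. So $a(G)=\Psi(G)V$ is within Hilbert–Schmidt distance $\lesssim\varepsilon/(J+1)$ of an operator of rank at most $k+J$. Its Gram matrix is $S^2$, and hence

$$\mathsf d(S^2,\tau)\lesssim k+J+\frac{\varepsilon^2}{(J+1)^2\tau^2}.$$

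Choose $\eta=\varepsilon k^{-3/2}$. For $\tau=\eta v_j$, take $J=\lfloor kv_j^{-2/3}\rfloor$. Since $v_j\le\sqrt2$, this gives $\mathsf d(S^2,\eta v_j)\lesssim kv_j^{-2/3}$. By (9), $\sum_jv_j^{4/3}\lesssim1$, so (12) is $\lesssim\varepsilon^2k^{-3}+\sigma^2k/D$. ∎

*Proof of Theorem 2.* Lemma 3 gives $\mathcal W_2(x,y)\lesssim\mathcal W_2(F,G)+\sigma/\sqrt D$. Proposition 3 and Lemma 4 then give the first inequality in (3). For the second, note that $\sum_j\kappa_j\lesssim\sigma^2$ by Lemma 1, and take the better of $k=T$ and $k=\lceil D^{1/4}\rceil$. ∎

### A.5 Posteriors over all layers

*Proof of Theorem 3.* Constants here depend on $L$ and $B$. The closure is again obtained by writing $\mathbb W$ for $W$. The sampler has speed $\lesssim\sigma(1+\|W\|)$, and the closure has speed $\lesssim\sigma$ in $L^2$. This proves the claim when $D<B^4$.

Otherwise take $n=\min(T,\lfloor D^{1/4}\rfloor)$ blocks as in Appendix A.4, so that $nB\le\sqrt D$. Let $\mathcal E=\{\|W\|\le2+\sqrt L\}$. Its complement has probability at most $e^{-D/2}$.

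*Freezing.* On each block, hold $z^1,\dots,z^B$ at the values computed at its first step. Call the resulting path $\tilde x$. On $\mathcal E$, induction over $b$ and the speed bound give $\|z_i-\tilde z_i\|\lesssim\|x_i-\tilde x_i\|+\sigma/n$. Grönwall's inequality then gives $\|x_i-\tilde x_i\|\lesssim\sigma/n$. The complement of $\mathcal E$ contributes $\lesssim\sigma e^{-D/8}$ in $L^2$. The same argument with $L^2$ norms applies to the closure. Freezing has no effect when $n=T$.

*Coupling.* Let $F$ have the $nB$ frozen vectors as its columns, divided by $\sqrt n$ and listed in order of computation. Let $a(F)$ have the corresponding features as columns, also divided by $\sqrt n$. Then $a$ is causal and $\|a\|_F\le\sqrt B\sigma$. By Grönwall's inequality, both the path and $a$ are Lipschitz in $F$, with constants $\lesssim1$.

For two solutions of $F=H+sWa(F)$, on $\mathcal E$ the frozen vectors of block $j$ satisfy

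$$\|\Delta z_j\|\lesssim\sqrt n\,\|\Delta H_j\|_F+\frac1n\sum_{k<j}\|\Delta z_k\|,$$

where $H_j$ consists of the $B$ columns of that block. Hence $\rho\lesssim1$ on $\mathcal E$.

For every $W$, causality makes $W\,da$ nilpotent, so we can take $\rho\le(1+\|W\|\operatorname{Lip}a)^{nB}$. By Cauchy–Schwarz, $\mathbb E[\rho^8\mathbf 1_{\mathcal E^c}]\le e^{-D/4+O(\sqrt D)}$. Thus Proposition 3 applies.

The Lipschitz map $|a|$ has $(nB)^2$ entries, so Poincaré gives $\operatorname{Var}|a(G)|\lesssim\sigma^2n^2/D$. In total,

$$\mathcal W_2(x,y)\lesssim\frac{\sigma n}{\sqrt D}+\frac\sigma n\mathbf 1\{n<T\},$$

which is the stated bound. ∎

### A.6 Size of the missing variance

*Proof of Proposition 1.* For $q\le i\le2q$ we have $x_i=\frac\sigma3(I\pm\ell\Delta t\,W')^{i-q}w$. This is odd in $w$, so its mean and its covariance with $W'$ vanish. Its own covariance and its covariance with $w$ are unchanged under $W'\mapsto-W'$. The triples therefore agree. At the last step,

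$$x_T^-=\tfrac\sigma3(I-\ell^2\Delta t^2W'^2)^qw,\qquad x_T^+=\tfrac\sigma3(I+\ell\Delta t\,W')^{2q}w.$$

Both matrices have norm at most $e^{2\ell\|W'\|/3}$. By dominated convergence both variances converge, and $\operatorname{Var}x_T^-\to\sigma^2/9$.

By Wick's formula, $\mathbb E\operatorname{tr}[W'^k(W'^l)^{\mathsf T}]$ is nonnegative, and it is at least $D$ when $k=l$. Thus

$$\operatorname{Var}x_T^+\ge\frac{\sigma^2}9\Gamma_T,\qquad\Gamma_T=\sum_k\binom{2q}k^2(\ell/T)^{2k}\longrightarrow\Gamma.$$

In the kernel recursion, $w$ becomes $\mathbb W(1,0)$ and $W'$ becomes the isometry $h\mapsto\mathbb W(0,h)$. The range of this isometry is orthogonal to $w$, so the iterates of $w$ are orthonormal. The two variances are $\frac{\sigma^2}9\Gamma_T$ and $\frac{\sigma^2}9\sum_k\binom qk^2(\ell/T)^{4k}$. The latter tends to $\sigma^2/9$.

Both CoMP variants are exact on the first third. Afterwards they evaluate the features at the mean $0$, where the features vanish, so their variance stays constant. Under exact moment matching, $\hat x_i$ remains centered and independent of $W'$, by induction. Each later step multiplies its variance by $1+\ell^2\Delta t^2$, and the product of these factors tends to one. ∎

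### A.7 Optimality of the rate

*Proof of Theorem 4.* By scaling, take $\sigma=1$. Set

$$k=\min(\lfloor T/4\rfloor,\lfloor D^{1/4}\rfloor),\qquad q=\lfloor T/(4k)\rfloor,\qquad p=kq,\qquad\tau=p/T\in[1/8,1/4].$$

Let $W=(w_0,W_*)$ with $W_*=(w_1,\dots,w_k)$, and let $\Pi$ select the first $k$ coordinates of $\mathbb R^D$. Starting from $x_0=0$, use these features in order:

1. For each $j=1,\dots,k$, use $e_j$ for $q$ steps and then $-e_j$ for $q$ steps.
2. Use $e_0$ for $p$ steps.
3. Use $(0,\Pi x)$ for $p$ steps.
4. Use zero for the remaining steps.

The MAP path is zero and $\mathbb E\|W_*\|\le2$, so (A1) and (A2) hold. The terminal state is $x_T=\tau w_0+W_*b$, where

$$b=\tau Q\,\Pi w_0,\qquad Q=\Delta t\sum_{r=0}^{p-1}(I_k+\Delta t\,\Pi W_*)^r.$$

The vector $b$ is centered and depends only on the first $k$ rows of $W$. Wick's formula gives $\mathbb E\operatorname{tr}Q\ge\tau k$. Since $\|Q\|_F^2\ge(\operatorname{tr}Q)^2/k$,

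$$s_0^2:=\mathbb E\|b\|^2=\frac{\tau^2}{D}\,\mathbb E\|Q\|_F^2\ge\frac{\tau^4k}{D}.$$

Consider the following linear functions of the trajectory:

$$\zeta_0=x_T-\frac2{p+1}\sum_{r=1}^px_{2p+r}=W_*b,$$

$$\zeta_j=\sqrt{\frac{\Delta t}{2q}}\sum_{r=0}^{2q-1}x_{2q(j-1)+r}=s\,w_j,\qquad s=\frac{(\tau/k)^{3/2}}{\sqrt2}.$$

Let $\mathcal Lx$ be the matrix $(\zeta_0,\dots,\zeta_k)$ with its first $k$ rows deleted. By Cauchy–Schwarz, $\mathcal L$ has norm at most 6 from the path norm to the Frobenius norm.

The columns of $\mathcal Lx$ are linearly dependent, so $s_{\min}(\mathcal Lx)=0$. The retained rows of $W_*$ are independent of $b$, so the entries of $\mathcal Lx$ are centered and uncorrelated. The Gaussian matrix with the same first two moments is therefore

$$Z=\Xi\operatorname{diag}(s_0,s,\dots,s),$$

where $\Xi$ is $(D-k)\times(k+1)$ with independent $\mathcal N(0,1/D)$ entries. The smallest singular value is 1-Lipschitz, so

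$$\mathcal W_2(\mathcal Lx,Z)\ge\mathbb Es_{\min}(Z)\ge\min(s_0,s)\,\frac{\sqrt{D-k}-\sqrt{k+1}}{\sqrt D}\ge\tfrac12\min(s_0,s).$$

The last step uses $k\le D/8$ and $k+1\le3D/16$. Since $k^4\le D$, both $s_0$ and $s$ are at least a universal multiple of $\sqrt{k/D}$.

Finally, let $z$ be any Gaussian trajectory. Replacing two laws by the Gaussians with the same means and covariances cannot increase $\mathcal W_2$ (Gelbrich, 1990). Thus $\mathcal W_2(Z,\mathcal Lz)\le\mathcal W_2(\mathcal Lx,\mathcal Lz)$, and the triangle inequality gives

$$\mathcal W_2(\mathcal Lx,Z)\le2\,\mathcal W_2(\mathcal Lx,\mathcal Lz)\le12\,\mathcal W_2(x,z).$$

The theorem follows because $k\ge\min(T,D^{1/4})/8$. ∎

### A.8 Number of network evaluations

*Proof of Proposition 2.* (a) Put $Y=\|x_T-x_T'\|/\sqrt2$, so that $\mathbb EY^2=\operatorname{Var}x_T$. The scalar case of Lemma 2 bounds the mean square error by $2\operatorname{Var}Y$. By (4), the derivative of $x_T$ in $W$ has operator norm at most $\rho\,\Delta t\sum_i\|\phi_i(x_i)\|$. By Lemma 1, this has $L^2$ norm $\lesssim\sigma$. Poincaré gives $\operatorname{Var}Y\lesssim\sigma^2/D$.

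(b) Take $u_i=0$, $x_0=0$ and $W=(w_1,w_2)$. Use the features $\sigma e_1$ on the first half of the grid and zero on the second. Then $(\operatorname{Var}x_T)^{1/2}=\sigma/2$. Let $\mathcal Q$ be the set of states that the algorithm queries on this model.

Form a second model by changing the features on the second half to $\sigma\chi(x)e_2$, where

$$\chi(x)=\min\big\{1,\;(16\operatorname{dist}(x,\mathcal Q)/\sigma-1)_+\big\}.$$

This model satisfies (A1) and (A2). It agrees with the first model near every query, so the algorithm returns the same answer on both.

During the second half, the new trajectory stays on the line $\sigma w_1/2+\mathbb Rw_2$. Condition on $w_2$. A Gaussian ball probability is largest when the ball is centered at the mean. So the line passes within $\sigma/8$ of a given point with probability at most

$$\mathbb P(\chi^2_{D-1}\le D/16)\le e^{D/4}\,3^{-(D-1)}\le3\cdot2^{-D},$$

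by a Chernoff bound. A union bound shows that $\chi=1$ along the whole line with conditional probability at least $0.99$. On that event, $x_T=\sigma(w_1+w_2)/2$. In all cases, $x_T$ is within $\sigma\|w_2\|/2$ of this vector. Hence

$$(\operatorname{Var}x_T)^{1/2}\ge\frac\sigma2(\sqrt2-0.1)>\frac\sigma2+\frac\sigma8 .$$

The common answer is therefore wrong by at least $\sigma/16$ on one of the two models. ∎
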